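\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{The conditioning of factorizations of real matrices\\ into four or more positive definite factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real matrix with positive determinant is a product of five positive-definite matrices, and of four unless it is a negative multiple of the identity. The present work determines how well conditioned such factors can be. For every $k\geq5$ we construct $k$ factors with condition number at most $(C\kappa)^{1/k}$, where $\kappa$ is the condition number of the product and $C$ is independent of the matrix, of its size, and of $k$. This is optimal up to the value of $C$. For four factors there is no bound in terms of $\kappa$ alone. In that case we determine the logarithm of the best condition number, for every such matrix, up to absolute additive and multiplicative constants. In particular, the worst rotations in odd dimension $n$ require condition number $e^{\Theta(\sqrt n)}$ with four factors, and only a bounded one with five.
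\end{abstract}

\section{Introduction}

It has long been known how many symmetric positive-definite\footnote{We call such matrices `positive'. All matrices are real, $\|\cdot\|$ is the operator norm, $\sigma_1\geq\dots\geq\sigma_n$ are the singular values, and $\kappa=\sigma_1/\sigma_n$ is the condition number.} factors are needed to produce a matrix $A\in\mathbb R^{n\times n}$ with $\det A>0$. Ballantine \cite{B3,B4} showed that five always suffice, and that four suffice unless $A$ is a negative multiple of the identity. Much less is known about the size of the factors, that is, about
\[
\kappa_k(A):=\inf\big\{\max_i\kappa(\Phi_i)\;:\;A=\Phi_1\cdots\Phi_k,\ \Phi_i\text{ positive}\big\},
\]
where the infimum of the empty set is $\infty$. Abdelgalil and Georgiou \cite{AG} brought up the trade-off between the number of factors and their conditioning. Their main theorem constructs factorizations of $2\times2$ matrices into two to five factors. For general $n$ their method gives six factors, one of which carries all of $\kappa(A)$. Our goal is to determine this trade-off for every $n$ and every $k\geq4$.

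Specifically, we show that there is an absolute constant $C$ such that, whenever $\det A>0$,
\begin{equation}\label{eq:intro5}
\kappa(A)\leq\kappa_k(A)^k\leq C\kappa(A)\qquad\text{for all }k\geq5.
\end{equation}
The construction is explicit, and it controls every eigenvalue of every factor. Four factors behave quite differently. Let
\begin{equation}\label{eq:tau}
\varepsilon_j(A):=\inf_{t>0}\sigma_j(I+tA),\qquad
\tau(A):=\log\kappa(A)+\min_{1\leq j\leq n}\Big(\sqrt{\frac nj}+\log\frac1{\varepsilon_j(A)}\Big).
\end{equation}
The number $\varepsilon_j(A)\in[0,1]$ measures how far $A$ is from a negative scalar when a perturbation of rank less than $j$ is disregarded. We show that $1+\log\kappa_4(A)$ lies between two positive absolute multiples of $\tau(A)$.

These quantities have a control theoretic meaning. A positive matrix $e^{S}$ is the transition matrix of the gradient flow $\dot x=Sx$ over unit time, and $\log\kappa(e^S)$ is the spread of the eigenvalues of the Hessian $S$. Factorizations into a bounded number of such steps were used in \cite{AGsteer} to prove strong controllability. By \eqref{eq:intro5}, five steps realize $A$ with a total spread that exceeds the unavoidable $\log\kappa(A)$ by at most an absolute constant. With four steps the excess can be of order $\sqrt n$, even for a rotation that is far from $-I$ in norm.

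Most earlier work concerns the number of factors. Sourour \cite{Sourour} gave an algorithmic proof of Ballantine's theorem that prescribes the pivots of a similar matrix one at a time, without norm estimates; see also \cite{CLS}. Matrices near the identity need only three factors \cite[Proposition~5]{AGdiff}. On infinite-dimensional Hilbert space, Phillips \cite{Phillips} factored invertible operators into seven positive ones, and Peltri \cite{Peltri} factored unitaries into a fixed number of positive operators with uniform bounds. We are not aware of earlier dimension-free estimates for $\kappa_4$ or $\kappa_5$.

We borrow several ideas. The splitting into two triangular factors with separated spectra is that of \cite{Sourour}. Prescribing a diagonal block by means of a subspace that is moved off itself goes back to Brown and Pearcy \cite{BP}. Related block eliminations appear in \cite{Urschel} and, with dimension-free bounds for additive commutators, in \cite{SWZ}. Our lower bound for $\kappa_4$ adapts the rational-function method for Sylvester equations with a low-rank right-hand side \cite{Penzl,BT}, with geometrically spaced nodes as in \cite{Newman}.

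Section~\ref{sec:2} collects elementary constructions with four factors. Section~\ref{sec:3} shows that a matrix with positive determinant that displaces a large subspace has four well-conditioned factors. The main results are in Section~\ref{sec:4}, for five or more factors, and in Section~\ref{sec:5}, for four. Section~\ref{sec:6} contains concluding remarks.

\section{Elementary products of positive factors}\label{sec:2}

\subsection{Book-keeping of norms}

Estimates are expressed through a parameter $\Gamma\geq2$. A square matrix $G$, or a positive number, is \emph{tame} if $\|G^{\pm1}\|\leq\Gamma^{C}$. A matrix is \emph{good} if it is a product of four tame positive matrices. In every statement that uses these words, the exponent $C$ in the conclusion depends only on the exponents in the hypotheses, and never on $\Gamma$ or on the sizes of the matrices. We chain such statements only an absolutely bounded number of times, so all exponents are in the end absolute constants. Constants implied by $O(\cdot)$ are absolute as well.

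Block matrices always refer to orthogonal decompositions. If
\begin{equation}\label{eq:block}
G=\begin{bmatrix}a&b\\c&d\end{bmatrix}
\end{equation}
and its leading block $a$ are tame, then the Schur complement $G/a:=d-ca^{-1}b$ is tame, since its inverse is a block of $G^{-1}$. Also, $\det G=\det a\,\det(G/a)$.

\begin{lemma}\label{lem:glue} The following hold:
\begin{itemize}
\item[i)] The products of two tame positive matrices are the matrices $SES^{-1}$ with $S$ tame and $E$ tame and positive. Hence such products, and also good matrices, are preserved by tame similarities, inversion and transposition.
\item[ii)] If $G$ in \eqref{eq:block} is tame, and $a$ and $G/a$ are good, then $G$ is good.
\end{itemize}
\end{lemma}

\noindent{\em Proof}\\
i) Use $SES^{-1}=(SS^\top)(S^{-\top}ES^{-1})$ and $\Phi_1\Phi_2=\Phi_1^{1/2}(\Phi_1^{1/2}\Phi_2\Phi_1^{1/2})\Phi_1^{-1/2}$.

ii) Write $a=B_1H_1$ and $G/a=B_2H_2$, where each $B_i,H_i$ is a product of two tame positive matrices. With $u=ca^{-1}$, $v=a^{-1}b$ and any $t>0$,
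\[
G=\begin{bmatrix}B_1&0\\uB_1&tB_2\end{bmatrix}
\begin{bmatrix}H_1&H_1v\\0&t^{-1}H_2\end{bmatrix}.
\]
Choose a tame $t$ with $t\|B_2\|\|B_1^{-1}\|\leq\frac12$ and $t\|H_1\|\|H_2^{-1}\|\leq\frac12$. By contraction, the linear equations
\[
z_1=u+tB_2z_1B_1^{-1},\qquad z_2=tH_1(v+z_2)H_2^{-1}
\]
have solutions with $\|z_1\|\leq2\|u\|$ and $\|z_2\|\leq\|v\|$. The two triangular factors are the conjugates of $\diag(B_1,tB_2)$ by $\left[\begin{smallmatrix}I&0\\z_1&I\end{smallmatrix}\right]$ and of $\diag(H_1,t^{-1}H_2)$ by $\left[\begin{smallmatrix}I&z_2\\0&I\end{smallmatrix}\right]$. Now apply i).
\hfill$\Box$

\subsection{Rotations}

As in \cite{AG}, we treat a rotation one plane at a time. Let $\Theta_\theta$ be the planar rotation by $\theta$, and let $Q=\diag(e^\mu,e^{-\mu})$ with $\mu>0$. Suppose that
\begin{equation}\label{eq:angle}
|\theta|<\pi/2,\qquad|\tan\theta|\leq\tfrac12\sinh\mu .
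\end{equation}
With $s=\tan\theta/\sinh\mu$ we have
\[
Q^{1/2}\Theta_\theta Q^{1/2}=\cos\theta\cosh\mu\;I+\cos\theta\sinh\mu\begin{bmatrix}1&-s\\s&-1\end{bmatrix}.
\]
This matrix has eigenvectors $(1,u)^\top$ and $(u,1)^\top$, where $u=s/(1+\sqrt{1-s^2})$ satisfies $|u|\leq\frac13$. Its eigenvalues are positive, since its trace and determinant are. Taking direct sums, if all angles of $\Theta\in\mathrm{SO}(n)$ satisfy \eqref{eq:angle}, then there are positive $Q,E$ and an invertible $S$ with
\begin{equation}\label{eq:rot}
\Theta Q=SES^{-1},\qquad\|Q^{\pm1}\|,\ \|E^{\pm1}\|\leq e^\mu,\qquad\|S^{\pm1}\|\leq2e^{\mu/2}.
\end{equation}

\begin{lemma}\label{lem:rot} The following hold:
\begin{itemize}
\item[i)] If $0<\mu\leq1$ and $\|X-I\|\leq\mu/10$, then $X=BH$ with $\|B^{\pm1}\|,\|H^{\pm1}\|\leq e^{2\mu}$, where each of $B,H$ is a product of two positive matrices that, together with their inverses, have norm $O(1)$. In particular, $X$ is good.
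\item[ii)] A tame matrix $T$ with $\det T>0$ is a product of two good matrices.
\end{itemize}
\end{lemma}

\noindent{\em Proof}\\
i) In the polar factorization $X=\Theta D$ we have $\|D-I\|\leq\mu/10$, and so $\|\Theta-I\|\leq\mu/5$. The angles of $\Theta$ thus satisfy $\cos\theta\geq4/5$ and $|\tan\theta|\leq\mu/4$. Take $B=\Theta Q$ from \eqref{eq:rot}, and $H=Q^{-1}D$.

ii) Write the polar factorization as $T=\Theta^3D$, where the angles of $\Theta$ are at most $\pi/3$ in modulus. They satisfy \eqref{eq:angle} with $\mu=2$, so $\Theta D=(\Theta Q)(Q^{-1}D)$ is good. The angles $\theta$ of $\Theta^2$ have $|\tan(\theta/2)|\leq\sqrt3$. The classical identity
\[
\Theta_\theta=U\begin{bmatrix}1&0\\\sin\theta&1\end{bmatrix}U,\qquad
U=\begin{bmatrix}1&-\tan(\theta/2)\\0&1\end{bmatrix},
\]
shows that the leading entry of $U^{-1}\Theta_\theta U$ and its Schur complement both equal $1$. By Lemma~\ref{lem:glue}, $\Theta_\theta$ is good, uniformly in $\theta$. Taking direct sums, $\Theta^2$ is good.
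\hfill$\Box$

\section{Displacement of subspaces}\label{sec:3}

We say that $G\in\mathbb R^{n\times n}$ \emph{displaces the subspace $\cM$ by $\eta>0$} if
\[
\dist(Gx,\cM)\geq\eta\|x\|\qquad\text{for all }x\in\cM.
\]
When $\eta$ is tame we simply say that $G$ \emph{displaces} $\cM$. The property passes to subspaces of $\cM$. If \eqref{eq:block} is the block form on $\cM\oplus\cM^\perp$, it says that $c$ is bounded below by $\eta$. Thus $2\dim\cM\leq n$, and the Moore--Penrose inverse of $c$ satisfies $c^+c=I$ and $\|c^+\|\leq1/\eta$.

\subsection{Elimination along a displaced subspace}

Let $G$ be tame and displace $\cM$. For $Z:\cM^\perp\to\cM$ set
\[
S_Z=\begin{bmatrix}I&Z\\0&I\end{bmatrix},\qquad G_Z=S_ZGS_Z^{-1}.
\]
The first block column of $G_Z$ consists of $a_Z:=a+Zc$ and $c$. For $Z_0=(I-a)c^+$ we therefore have $G_{Z_0}=\left[\begin{smallmatrix}I&b_0\\c&d_0\end{smallmatrix}\right]$. Its Schur complement $T:=d_0-cb_0$ is tame, and $\det T=\det G$.

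Now let $Z=Z_0+V$, with $I+cV$ invertible. Multiplication by $S_V^{-1}$ on the right changes neither the leading block nor its Schur complement. Hence
\begin{equation}\label{eq:schur}
a_Z=I+Vc,\qquad G_Z/a_Z=d_0-c(I+Vc)^{-1}(b_0+Vd_0)=(I+cV)^{-1}T,
\end{equation}
where we used $c(I+Vc)^{-1}=(I+cV)^{-1}c$. We will choose $V$ so that the Schur complement again displaces a subspace.

\begin{lemma}\label{lem:graph}
Let $\cE,\cK,\cN$ be subspaces of the same dimension $q$, with $\cE\perp\cK$. There is an isometry $Y:\cE\to\cK$ such that
\[
\dist(y+\rho Yy,\cN)\geq\rho\|y\|\qquad\text{for all }y\in\cE,\ 0<\rho\leq1.
\]
\end{lemma}

\noindent{\em Proof}\\
The space $\cE\oplus\cK$ contains a $q$-dimensional subspace orthogonal to $\cN$. Let $[\alpha\ \ \beta]:\cE\oplus\cK\to\mathbb R^q$ be the orthogonal projection onto it, in orthonormal coordinates, so that $\alpha\alpha^\top+\beta\beta^\top=I$. Take polar factorizations $\alpha=P_1O_1$ and $\beta=P_2O_2$, with $P_i\succeq0$ and $O_i$ isometries onto $\mathbb R^q$, and set $Y=O_2^{-1}O_1$. The distance in question is at least $\|(P_1+\rho P_2)O_1y\|$. Since $0\preceq P_i\preceq I$, we have $P_1+\rho P_2\succeq\rho(P_1^2+P_2^2)=\rho I$.
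\hfill$\Box$

\begin{lemma}\label{lem:pivot}
Let $G\in\mathbb R^{n\times n}$ be tame, with $\det G>0$, and let it displace an $r$-dimensional subspace $\cM$ by a tame $\eta$. Let $q$ be an integer with $1\leq q\leq\min\{r,(n-r)/2\}$, and let $\rho\leq1/10$ be tame. Then there is $Z$ such that
\begin{itemize}
\item[i)] $\|Z\|\leq(2+\|G\|)/\eta$ and $\|a_Z-I\|\leq\rho$,
\item[ii)] $G_Z/a_Z$ is tame, has positive determinant, and displaces a subspace of dimension $q$.
\end{itemize}
\end{lemma}

\noindent{\em Proof}\\
Choose $q$-dimensional subspaces $\cK\subseteq c\cM$ and $\cE\subseteq\cM^\perp$ with $\cE\perp\cK$. Let $\cN=T^{-1}\cE$, and take $Y$ from Lemma~\ref{lem:graph}. Set $\rho'=\rho\eta/\|G\|$, which is tame and at most $1$. Define $F$ on $\cM^\perp$ to be $\rho'Y$ on $\cE$ and zero on the orthogonal complement of $\cE$. Then $F^2=0$.

Take $V=-c^+F$ and $Z=Z_0+V$. We have $\|V\|\leq1/\eta$ and $\|Vc\|\leq\rho$, which gives i). Since $F$ has range in $c\cM$, we have $cV=-F$, and \eqref{eq:schur} gives $G_Z/a_Z=(I+F)T$. This matrix is tame and has determinant $\det G$. For $x\in\cN$, Lemma~\ref{lem:graph} with $y=Tx$ gives
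\[
\dist\big((I+F)Tx,\cN\big)\geq\rho'\|Tx\|\geq\rho'\|T^{-1}\|^{-1}\|x\|,
\]
which completes ii).
\hfill$\Box$

\begin{prop}\label{prop:good}
Let $G\in\mathbb R^{n\times n}$ be tame, with $\det G>0$. If $G$ displaces a subspace of dimension $r\geq n/20$, then $G$ is good.
\end{prop}

\noindent{\em Proof}\\
Suppose first that $n=2r$, so that $c$ is square and tame. By Lemma~\ref{lem:rot}.ii), $T=T_1T_2$ with $T_1,T_2$ good. For $V=c^{-1}(T_1-I)$, equation \eqref{eq:schur} gives $a_Z=c^{-1}T_1c$ and $G_Z/a_Z=T_2$. By Lemma~\ref{lem:glue}, $G_Z$ is good, and so is $G$.

If $n>2r$, let $q=\lceil r/2\rceil$ and write $n=sq+q'$ with $0\leq q'<q$. Then $q+q'\leq2q-1\leq r$. Also $n\geq4q-1\geq3q$, so $3\leq s\leq40$. Apply Lemma~\ref{lem:pivot}, with $\rho=1/10$, to a displaced subspace of dimension $q+q'$. The Schur complement has size $(s-1)q$ and displaces a subspace of dimension $q$. After $s-3$ further applications we reach a matrix of size $2q$, which is good by the first case. Each eliminated leading block is good by Lemma~\ref{lem:rot}.i). Going back through these at most $38$ steps with Lemma~\ref{lem:glue} shows that $G$ is good.
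\hfill$\Box$

\subsection{Matrices with little displacement}

A matrix that displaces no large subspace is nearly scalar outside a small one.

\begin{lemma}\label{lem:scalar}
Let $r\geq0$ be the largest dimension of a subspace that $A\in\mathbb R^{n\times n}$ displaces by $\eta$. There are $\lambda\in\mathbb R$ and a subspace $\cZ$ with $\dim\cZ\leq8r$ such that
\begin{equation}\label{eq:scalar}
\|(A-\lambda I)x\|\leq3\eta\|x\|,\qquad\|(A^\top-\lambda I)x\|\leq3\eta\|x\|\qquad\text{for all }x\perp\cZ.
\end{equation}
\end{lemma}

\noindent{\em Proof}\\
For an orthogonal projection $\Pi$, the matrix $(I-\Pi)A\Pi$ has at most $r$ singular values $\geq\eta$, because the corresponding right singular vectors span a subspace that is displaced by $\eta$. Replacing $\Pi$ by $I-\Pi$ and transposing, the same holds for $(I-\Pi)A^\top\Pi$. Let $A_\pm=(A\pm A^\top)/2$. By Weyl's inequality, $(I-\Pi)A_\pm\Pi$ has at most $2r$ singular values $\geq\eta$.

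Let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $A_+$, with orthonormal eigenvectors $v_i$. Project onto the span of the vectors $v_i+v_{n+1-i}$, $i\leq n/2$. The resulting singular values include the numbers $(\lambda_i-\lambda_{n+1-i})/2$. Hence all but at most $4r$ eigenvalues are within $2\eta$ of $\lambda:=\lambda_{\lceil n/2\rceil}$.

The matrix $A_-$ is an orthogonal direct sum of a zero matrix and of blocks $\omega_i\Theta_{\pi/2}$. Projecting onto one line in each of these planes shows that at most $2r$ blocks have $|\omega_i|\geq\eta$. Let $\cZ$ be spanned by their planes and by the exceptional eigenvectors of $A_+$. For $x\perp\cZ$ we have $\|(A_+-\lambda I)x\|\leq2\eta\|x\|$ and $\|A_-x\|\leq\eta\|x\|$.
\hfill$\Box$

\section{Factorization into five or more positive factors}\label{sec:4}

We now extract from $A$ one positive factor that absorbs its singular values and leaves a quotient that displaces a large subspace. The singular values are then shared among all five factors.

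\begin{thm}\label{thm:five}
There is an absolute constant $C$ such that the following hold for every $n$ and every $A\in\mathbb R^{n\times n}$ with $\det A>0$:
\begin{itemize}
\item[a)] For any $w_1,\dots,w_5\geq0$ with sum $1$, there is a factorization $A=\Phi_1\cdots\Phi_5$ into positive factors such that
\[
C^{-1}\sigma_j(A)^{w_i}\leq\sigma_j(\Phi_i)\leq C\sigma_j(A)^{w_i}\qquad\text{for all }i,j.
\]
\item[b)] For every $k\geq5$, there is a factorization $A=\Phi_1\cdots\Phi_k$ into positive factors with $\kappa(\Phi_i)\leq(C\kappa(A))^{1/k}$. Consequently, $\kappa(A)\leq\kappa_k(A)^k\leq C\kappa(A)$.
\end{itemize}
\end{thm}

\noindent{\em Proof}\\
a) The case $n=1$ is trivial. Otherwise let $r=\lfloor n/2\rfloor\geq n/3$, and let $A=\Theta D$ be the polar factorization. Let $\cE_+$ and $\cE_-$ be spanned by the first $r$ and the last $r$ vectors of an orthonormal eigenbasis of $D$, ordered by decreasing eigenvalue. Lemma~\ref{lem:graph} provides an isometry $Y:\cE_-\to\cE_+$ with
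\begin{equation}\label{eq:Y}
\dist(y+Yy,\Theta\cE_-)\geq\|y\|\qquad\text{for }y\in\cE_-.
\end{equation}
Extend $Y$ by zero on $\cE_-^\perp$, so that $Y^2=0$, and define
\[
P=(I+Y)D(I+Y)^\top,\qquad G=AP^{-1}=\Theta\,(I-DY^\top D^{-1})(I-Y).
\]
The matrix $Y^\top$ maps $\cE_+$ to $\cE_-$ and vanishes on $\cE_+^\perp$. By the ordering of the eigenvalues, $\|DY^\top D^{-1}\|\leq1$. This matrix also has square zero. Thus $\|G^{\pm1}\|\leq4$ and $\det G=1$, whatever the value of $\kappa(A)$.

Let $\cM=(I+Y)\cE_-$. For $x=y+Yy$ with $y\in\cE_-$ we have $\|x\|=\sqrt2\|y\|$ and $Gx=\Theta y$. By \eqref{eq:Y}, the smallest angle between $\cM$ and $G\cM=\Theta\cE_-$ is at least $\pi/4$. Therefore
\[
\dist(Gx,\cM)\geq\|Gx\|/\sqrt2=\|x\|/2 .
\]
Proposition~\ref{prop:good}, with $\Gamma=2$, now gives
\begin{equation}\label{eq:QP}
A=Q_1Q_2Q_3Q_4P,\qquad Q_i\text{ positive},\quad\|Q_i^{\pm1}\|=O(1).
\end{equation}

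Say that a positive matrix has \emph{order $w$} if, for every $j$, its $j$th largest eigenvalue is within an absolute factor of $\sigma_j(A)^w$. By the min--max principle, the order is preserved under congruence by a matrix $S$ with $\|S^{\pm1}\|=O(1)$. Thus $P$ has order $1$, while the $Q_i$ have order $0$. If $Q$ has order $0$ and $R$ has order $w$, then $E=Q^{1/2}RQ^{1/2}$ has order $w$. For $0\leq\vartheta\leq1$,
\[
QR=\big(Q^{1/2}E^{\vartheta}Q^{1/2}\big)\big(Q^{-1/2}E^{1-\vartheta}Q^{-1/2}\big)
\]
is then a product of positive matrices of orders $\vartheta w$ and $(1-\vartheta)w$. In this way, replace $Q_4P$ in \eqref{eq:QP} by $R\Phi_5$, with orders $1-w_5$ and $w_5$. Next split off $\Phi_4$ from $Q_3R$, and continue to the left. Four such steps prove a).

b) Write $k=k_1+\dots+k_5$ with integers $k_i\geq\lfloor k/5\rfloor\geq k/9$. Apply a) with $w_i=k_i/k$, and replace each $\Phi_i$ by $k_i$ copies of $\Phi_i^{1/k_i}$. If $C_0\geq1$ is the constant obtained in a), then
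\[
\kappa(\Phi_i^{1/k_i})\leq\big(C_0^2\kappa(A)^{k_i/k}\big)^{1/k_i}\leq\big(C_0^{18}\kappa(A)\big)^{1/k}.
\]
So $C=C_0^{18}$ serves for both parts. The lower bound holds because $\kappa$ is submultiplicative.
\hfill$\Box$

\begin{remark}
The five factors are obtained by an absolutely bounded number of standard matrix operations: products, inverses, orthogonal canonical forms, singular value decompositions, and solutions of Sylvester equations. This provides the five-factor construction that the method of \cite[Section~5]{AG} does not reach.
\end{remark}

\section{Factorization into four positive factors}\label{sec:5}

Without a fifth factor we cannot create displacement, and have to work with what $A$ already has. The difficult matrices are those that are close to a negative scalar outside a small subspace. We begin with a model for these.

\subsection{Matrices near a half-turn}

The bounds produced by repeated use of Lemma~\ref{lem:glue}.ii) grow at least exponentially with the number $m$ of blocks. We treat all blocks at once instead, and separate neighbouring ones only by the ratio $e^{1/\sqrt m}$.

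\begin{lemma}\label{lem:model}
There is an absolute constant $\gamma\in(0,1)$ such that, if $m$ is odd, $r\geq1$, and
\[
\|X-\diag(I_r,-I_{(m-1)r})\|\leq\gamma m^{-7},
\]
then $X$ is good for the parameter $\Gamma=e^{\sqrt m}$.
\end{lemma}

\noindent{\em Proof}\\
\emph{Triangular form.} Let $L_0$ be the $m\times m$ lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. Its inverse has entries $2(-1)^{i-j}$ below the diagonal, so $\|L_0^{\pm1}\|\leq2m$. With $\mathbf 1=(1,\dots,1)^\top$ we have $L_0+L_0^\top=2\,\mathbf 1\mathbf 1^\top$. Hence
\[
L_0L_0^{-\top}=-I+2\,\mathbf 1v^\top,\qquad v=L_0^{-1}\mathbf 1=(1,-1,\dots,1)^\top .
\]
Since $m$ is odd, $v^\top\mathbf 1=1$. Thus $\mathbf 1v^\top$ is an idempotent of norm $m$, and in an orthonormal basis it is $\left[\begin{smallmatrix}1&y\\0&0\end{smallmatrix}\right]$ with $\|y\|\leq m$. The shear $\left[\begin{smallmatrix}1&-y\\0&I\end{smallmatrix}\right]$ diagonalizes it. So $L_0L_0^{-\top}=S\diag(1,-I_{m-1})S^{-1}$ with $\|S^{\pm1}\|\leq2m$.

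From now on each of these matrices is tensored with $I_r$, and `triangular' and `diagonal' refer to $r\times r$ blocks. Put $X'=SXS^{-1}$. Then
\[
L_0^{-1}X'L_0^\top=I+E,\qquad\|E\|\leq16\gamma m^{-3}.
\]
The map $\mathcal U$ that takes the strictly upper triangular part has norm at most $m$. For small $\gamma$, the equation $Y=-\mathcal U(E+EY)$ therefore has a solution with $\|Y\|\leq2m\|E\|$. The matrix $(I+E)(I+Y)$ is lower triangular. Write it as $L_1\Delta$, with $L_1$ unit lower triangular and $\Delta=\diag(\Delta_1,\dots,\Delta_m)$. Both are within $O(\gamma m^{-2})$ of $I$. We obtain
\[
X'=L'\Delta(L'')^{-\top},\qquad L'=L_0L_1,\quad L''=(I+Y^\top)L_0 .
\]
The unit lower triangular matrices $(L')^{\pm1}$ and $(L'')^{\pm1}$ are within $O(\gamma/m)$ of $L_0^{\pm1}$. For small $\gamma$, all their blocks have norm at most $3$.

Let $h=m^{-1/2}$. For small $\gamma$, Lemma~\ref{lem:rot}.i) applies to each $\Delta_i$ with $\mu=h/8$. It gives $\Delta_i=B_iH_i$ with $\|B_i^{\pm1}\|,\|H_i^{\pm1}\|\leq e^{h/4}$. Set
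\[
D'=\diag(e^{-ih}B_i)_{i=1}^m,\qquad D''=\diag(e^{-ih}H_i^{-\top})_{i=1}^m .
\]
Since $e^{mh}=\Gamma$, each of $D',D''$ is a product of two tame positive matrices. Moreover,
\[
X'=(L'D')\,(D''L'')^{-\top},\qquad L'D'=(D')^{-1}(D'L')D'.
\]
By Lemma~\ref{lem:glue}.i), it remains to show that $DL$ is tamely similar to $D$ when $(D,L)$ is either of the pairs $(D',L')$ and $(D'',L'')$.

\emph{Diagonalization.} The diagonal blocks of $D$ satisfy $\|D_i\|\|D_j^{-1}\|\leq e^{-(i-j)h/2}$ for $i>j$. For a unit lower triangular $W$, the equation $DLW=WD$ reads
\[
W_{ij}=D_i\Big(W_{ij}+\sum_{j\leq l<i}L_{il}W_{lj}\Big)D_j^{-1},\qquad i>j.
\]
It is solved by contraction, successively down each column, and
\[
\|W_{ij}\|\leq\frac3{e^{(i-j)h/2}-1}\sum_{j\leq l<i}\|W_{lj}\|.
\]
By induction, the sum of the norms of the blocks in any column is at most
\begin{equation}\label{eq:prod}
\prod_{l\geq1}\Big(1+\frac3{e^{lh/2}-1}\Big)\leq\exp\Big(\frac2h\int_0^\infty\log\Big(1+\frac3{e^x-1}\Big)dx\Big)=e^{O(\sqrt m)}.
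\end{equation}
Here the integrand is decreasing and integrable. The inverse $V=W^{-1}$ satisfies $VD=DVL^{-1}$, that is,
\[
V_{ij}=D_i\Big(V_{ij}+\sum_{j<l\leq i}V_{il}(L^{-1})_{lj}\Big)D_j^{-1},\qquad i>j.
\]
The same induction, leftwards along each row, bounds its row sums by \eqref{eq:prod}. Hence $\|W^{\pm1}\|\leq me^{O(\sqrt m)}$, and $W$ is tame.
\hfill$\Box$

\subsection{Arbitrary matrices}

Recall $\varepsilon_j(A)$ and $\tau(A)$ from \eqref{eq:tau}, with the convention $\log(1/0)=\infty$. These quantities and $\kappa_4(A)$ are unchanged when $A$ is multiplied by a positive scalar. Also, $\tau(A)\geq1$.

\begin{thm}\label{thm:four}
There is an absolute constant $C$ such that the following hold for every $n$ and every $A\in\mathbb R^{n\times n}$ with $\det A>0$:
\begin{itemize}
\item[a)] $1+\log\kappa_4(A)\geq\tau(A)/C$.
\item[b)] $1+\log\kappa_4(A)\leq C\tau(A)$.
\end{itemize}
Both sides are infinite precisely when $A$ is a negative multiple of the identity.
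\end{thm}

\noindent{\em Proof}\\
We have $\tau(A)=\infty$ exactly when $\varepsilon_1(A)=0$, that is, when $I+tA=0$ for some $t>0$. So the last sentence follows from a) and b).

a) Let $A=\Phi_1\Phi_2\Phi_3\Phi_4$ with positive factors, and let $K=2\max_i\kappa(\Phi_i)$. We must show that $\tau(A)=O(\log K)$. After scaling, $I\preceq\Phi_i\preceq KI$. Fix $t>0$ and set $B=(\Phi_1\Phi_2)^{-1}$ and $H=t\Phi_3\Phi_4$, so that
\[
B+H=B(I+tA).
\]
Both $B$ and $H$ are similar to positive matrices, by similarities of condition number at most $\sqrt K$. Hence $\|f(B)\|\leq\sqrt K\max|f|$, with the maximum taken over the spectrum of $B$, and likewise for $H$. The spectrum of $B$ lies in $[K^{-2},1]$.

Let $x_1,\dots,x_\ell$ list the numbers $2^{-p}$, for integers $0\leq p\leq2\log_2K$, each repeated $\nu=\lceil\log_3(2K)\rceil$ times. Then $\ell=O(\log^2K)$. Define
\[
g_i(z)=\frac{z-x_i}{z+x_i},\qquad f_0=1,\qquad f_i=g_1\cdots g_i .
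\]
On $(0,\infty)$ we have $|g_i|\leq1$, and on $[x_i/2,x_i]$ we have $|g_i|\leq\frac13$. Thus $|f_\ell|\leq3^{-\nu}$ on $[K^{-2},1]$, and $\|f_\ell(B)f_\ell(H)\|\leq K3^{-\nu}\leq\frac12$. Direct expansion gives
\[
I-g_i(B)g_i(H)=2x_i(B+x_iI)^{-1}(B+H)(H+x_iI)^{-1}.
\]
Multiply by $f_{i-1}(B)$ on the left and by $f_{i-1}(H)$ on the right, and sum over $i$. This yields
\begin{equation}\label{eq:tele}
I=f_\ell(B)f_\ell(H)+2\sum_{i=1}^{\ell}U_i(I+tA)V_i,
\end{equation}
where $U_i=f_{i-1}(B)(B+x_iI)^{-1}B$ and $V_i=x_i(H+x_iI)^{-1}f_{i-1}(H)$ have norm at most $\sqrt K$.

Let $j=\lceil n/\ell\rceil$, and write $I+tA=F+E$ with $F$ of rank at most $j-1$ and $\|E\|=\sigma_j(I+tA)$. Since $\ell(j-1)<n$, the matrix $\sum_iU_iFV_i$ annihilates a unit vector. Applying \eqref{eq:tele} to that vector gives
\[
1\leq\tfrac12+2\ell K\sigma_j(I+tA).
\]
As $t$ was arbitrary, $\varepsilon_j(A)\geq1/(4\ell K)$. Together with $n/j\leq\ell$ and $\kappa(A)\leq K^4$, this gives
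\[
\tau(A)\leq4\log K+\sqrt\ell+\log(4\ell K)=O(\log K).
\]

b) Assume that $\tau(A)<\infty$, normalize $\|A\|=1$, and set $\Gamma=e^{\tau(A)}\geq e$. It suffices to show that $A$ is good. If $j$ attains the minimum in \eqref{eq:tau}, then
\begin{equation}\label{eq:Gamma}
\|A^{-1}\|\leq\Gamma,\qquad\varepsilon_j(A)\geq1/\Gamma,\qquad n/j\leq\log^2\Gamma .
\end{equation}
With $\gamma$ from Lemma~\ref{lem:model}, fix an absolute constant $N$ so large that, for all $\Gamma\geq e$,
\begin{equation}\label{eq:small}
200\,\Gamma\sqrt\eta\leq\gamma(8\Gamma)^{-7}\qquad\text{whenever }0<\eta\leq2\Gamma^{1-N}.
\end{equation}
This implies all other smallness conditions on $\eta$ that are used below. Let $\cM$ be a subspace of the largest dimension $r$ that $A$ displaces by $\eta=\Gamma^{-N}$. If $r\geq n/20$, then $A$ is good by Proposition~\ref{prop:good}. So assume that $n>20r$.

\emph{Reduction.} Take $\lambda$ and $\cZ$ from Lemma~\ref{lem:scalar}. As $\cZ^\perp\neq0$, \eqref{eq:scalar} and \eqref{eq:Gamma} give $1/(2\Gamma)\leq|\lambda|\leq2$. Divide $A$, $\lambda$ and $\eta$ by $|\lambda|$. Then \eqref{eq:scalar} still holds, $\cM$ is still displaced by $\eta$, and
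\[
\lambda=\pm1,\qquad\|A^{\pm1}\|\leq2\Gamma,\qquad\tfrac12\Gamma^{-N}\leq\eta\leq2\Gamma^{1-N}.
\]
If $\lambda=-1$, then $\sigma_{8r+1}(I+A)\leq3\eta<\varepsilon_j(A)$, which forces $j\leq8r$. In that case
\begin{equation}\label{eq:ratio}
r\geq1,\qquad n/r\leq8\log^2\Gamma .
\end{equation}
If $\lambda=1$ and $r=0$, then $\|A-I\|\leq3\eta$, and $A$ is good by Lemma~\ref{lem:rot}.i). We may therefore assume that $r\geq1$.

Enlarge $\cZ$ to a subspace of dimension $10r$ that contains $\cM+A\cM$. Then add fewer than $2r$ further dimensions so that $\dim\cZ^\perp=(m-1)r$ with $m$ odd. Now $10r\leq\dim\cZ<12r$ and $3\leq m\leq n/r$. On $\cZ\oplus\cZ^\perp$,
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
\|A_{12}\|,\ \|A_{21}\|,\ \|A_{22}-\lambda I\|\leq3\eta .
\]
We have $\|A_{22}^{-1}\|\leq2$, and $\det A_{22}>0$ because $A_{22}$ has even size and is close to $\pm I$. Thus
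\[
G:=A_{11}-A_{12}A_{22}^{-1}A_{21}
\]
is tame and has positive determinant. Also $\|G-A_{11}\|\leq18\eta^2\leq\eta/2$, and $A_{11}$ agrees with $A$ on $\cM$. Hence $\|G\|\leq3\Gamma$, and $G$ displaces $\cM$ by $\eta/2$.

\emph{The case $\lambda=1$.} The block $A_{22}$ is good by Lemma~\ref{lem:rot}.i), and its Schur complement $G$ is good by Proposition~\ref{prop:good}. By Lemma~\ref{lem:glue}.ii), $A$ is good.

\emph{The case $\lambda=-1$.} Apply Lemma~\ref{lem:pivot} to $G$ and $\cM\subset\cZ$, with $q=r$ and $\rho=\eta$. It gives $Z$ with $\|Z\|\leq8\Gamma/\eta$ and $\|a_Z-I\|\leq\eta$. The matrix $G_Z/a_Z$ has size less than $11r$, so it is good by Proposition~\ref{prop:good}. Let
\[
A'=\diag(S_Z,I)\,A\,\diag(S_Z,I)^{-1}.
\]
The Schur complement of $A_{22}$ in $A'$ is $G_Z$. The principal block of $A'$ on $\cM\oplus\cZ^\perp$ is therefore
\[
X=\begin{bmatrix}a_Z+uA_{22}^{-1}v&u\\v&A_{22}\end{bmatrix},\qquad
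u=[I\ \ Z]A_{12},\quad v=A_{21}|_{\cM}.
\]
Here $\|u\|\leq25\Gamma$ and $\|v\|\leq3\eta$, so the leading block of $X$ is within $151\Gamma\eta$ of $I$. Conjugation by the tame matrix $\diag(\sqrt\eta\,I,I)$ replaces $u$ by $\sqrt\eta\,u$ and $v$ by $v/\sqrt\eta$. It thus brings $X$ within $200\Gamma\sqrt\eta$ of $\diag(I_r,-I_{(m-1)r})$.

By \eqref{eq:ratio}, $m\leq8\log^2\Gamma\leq8\Gamma$ and $e^{\sqrt m}\leq\Gamma^3$. So \eqref{eq:small} and Lemma~\ref{lem:model} show that $X$ is good. Eliminating $X$ from $A'$ amounts to eliminating first $A_{22}$ and then $a_Z$. Hence $A'/X=G_Z/a_Z$, which is good. By Lemma~\ref{lem:glue}, $A'$ is good, and so is $A$.
\hfill$\Box$

\medskip
For instance, let $A=\diag(I_r,-I_{n-r})$, with $1\leq r\leq n$ and $n-r$ even. Then $\varepsilon_j(A)=1$ for $j\leq r$ and $\varepsilon_j(A)=0$ for $j>r$. Thus $1+\log\kappa_4(A)$ is of exact order $\sqrt{n/r}$, whereas $\kappa_5(A)=O(1)$. In particular, Theorem~\ref{thm:five}.b) does not extend to $k=4$, even for matrices that are products of four positive factors.

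\begin{remark}
When $n$ is odd, every $A$ with $\det A>0$ has a positive eigenvalue, so $\varepsilon_1(A)=1$. Theorem~\ref{thm:four} then gives
\[
\kappa_4(A)\leq\big(\kappa(A)\,e^{\sqrt n}\big)^{C}.
\]
Together with the example $\diag(1,-I_{n-1})$, this shows that the supremum of $\kappa_4$ over $\mathrm{SO}(n)$ is $e^{\Theta(\sqrt n)}$ as $n\to\infty$ through odd values.
\end{remark}

\section{Concluding remarks}\label{sec:6}

In Ballantine's theorem, the fifth factor is needed only for the negative scalars. Theorems~\ref{thm:five} and~\ref{thm:four} show that it matters far more once conditioning is taken into account. With five factors, positivity costs only an absolute constant in the product of the condition numbers. With four, the obstruction at $-I$ extends to matrices that differ from it by a perturbation of small rank plus one of small norm, at the rate given by \eqref{eq:tau}.

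We have made no attempt to optimize the absolute constants, and those that the proofs produce are large. The best constant in \eqref{eq:intro5}, and the precise asymptotics of $\log\kappa_4(\diag(1,-I_{n-1}))$ for odd $n$, are not determined here. Nor have we treated the conditioning of products of two or three factors.

\begin{thebibliography}{99}
\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou. The factorization of matrices into products of positive definite factors. arXiv:2507.12560, 2025.
\bibitem{AGsteer} M.~Abdelgalil and T.~T. Georgiou. Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$. \emph{IEEE Trans. Automat. Control}, 2025. doi:10.1109/TAC.2025.3574186.
\bibitem{AGdiff} M.~Abdelgalil and T.~T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.
\bibitem{B3} C.~S. Ballantine. Products of positive definite matrices. III. \emph{J. Algebra}, 10:174--182, 1968.
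\bibitem{B4} C.~S. Ballantine. Products of positive definite matrices. IV. \emph{Linear Algebra Appl.}, 3:79--114, 1970.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{BP} A.~Brown and C.~Pearcy. Structure of commutators of operators. \emph{Ann. of Math.}, 82:112--127, 1965.
\bibitem{CLS} J.~Cui, C.-K. Li, and N.-S. Sze. Product of positive semi-definite matrices. arXiv:1506.08962, 2015.
\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem{Peltri} G.~Peltri. On the decomposition of unitary operators into a product of finitely many positive operators. \emph{Z. Anal. Anwendungen}, 14:235--248, 1995.
\bibitem{Penzl} T.~Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.}, 40:139--144, 2000.
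\bibitem{Phillips} N.~C. Phillips. Every invertible Hilbert space operator is a product of seven positive operators. \emph{Canad. Math. Bull.}, 38:230--236, 1995.
\bibitem{SWZ} H.~Shen, J.~Wang, and L.~Zhi. A dimension-independent commutator bound. arXiv:2609.09938, 2026.
\bibitem{Sourour} A.~R. Sourour. A factorization theorem for matrices. \emph{Linear Multilinear Algebra}, 19:141--147, 1986.
\bibitem{Urschel} J.~Urschel. Representing the special linear group with block unitriangular matrices. arXiv:2305.00485, 2023.
\end{thebibliography}

\end{document}
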